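# Covariance-free reconstruction of a stationary spatial process from a finite grid: exact error and sharp limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weakly stationary process is observed on the grid of mesh $1/m$ in $[0,1]^d$. Let $T(\rho)$ be its spectral mass outside $[-\rho,\rho]^d$. We construct one local linear predictor that depends on neither the covariance nor the smoothness. Its integrated mean squared error is at most $(2+o(1))T(\pi m)$ whenever $T$ is positive and decays with local exponent at most $\kappa\log\rho$ for some $\kappa<1$. If moreover the spectral density is nonincreasing in each $|\omega_l|$, the error is asymptotic to $2T(\pi m)$ and is at most $2+o(1)$ times that of kriging. No predictor, linear or not, guarantees a smaller factor on this class. The bound $\kappa<1$ is sharp: for decreasing isotropic densities with local exponent at least $\kappa\log\rho$, $\kappa>1$, even the kriging error exceeds $T(\pi m)$ by a power of $m$.

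**Key words:** spatial process, systematic sampling, kriging, aliasing, natural spline, boundary effect.

## 1 Introduction and Results

Kriging is the best linear method for reconstructing a spatial process, but it requires the covariance and the solution of a large linear system. Interpolation formulas avoid both, and one would like to know how much accuracy they must lose.

Let $X$ be a real, centred, mean square continuous, weakly stationary process on $\mathbb R^d$, $d\ge1$, with covariance $\int e^{i\omega'\mathbf t}F(d\omega)$. We write $\phi$ for the density of $F$ when it exists. The process is observed at the points $\mathbf k/m$, $\mathbf k\in\{0,\dots,m\}^d$. A predictor $\tilde X_m(\mathbf t)$ is a measurable function of $\mathbf t$ and of these observations, and its error is

$$\mathrm{IMSE}(\tilde X_m)=\int_{[0,1]^d}E\big(X(\mathbf t)-\tilde X_m(\mathbf t)\big)^2d\mathbf t .$$

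The error of the best linear predictor (kriging with the true covariance) is denoted by $\mathrm{IMSE}^*_m$. We write $|\omega|$ for the Euclidean norm and $|\omega|_\infty$ for the maximum norm, and put

$$T(\rho)=F\{\omega:|\omega|_\infty>\rho\}.$$

A function of $\omega$ is called *monotone* if it depends only on $|\omega_1|,\dots,|\omega_d|$ and is nonincreasing in each of them.

Benhenni (2001) studied tensor product interpolation of degree $2q-1$. Assuming that $\int|\omega_i\omega_j|^{2q}\phi<\infty$ for all $i,j$, he showed that $m^{4q}\,\mathrm{IMSE}$ has a positive limit, and he asked whether these predictors are asymptotically as good as kriging. Abramowicz and Seleznjev (2011) obtained exact asymptotics for multilinear interpolation of nondifferentiable fields. In such results the degree of the formula limits the rate. Optimal rates for finite smoothness are known (Ritter, 2000), and oversmoothed kernel methods are known to preserve rates (Narcowich, Ward and Wendland, 2006; Tuo and Wang, 2020). These bounds do not identify the constants.

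Exact expressions are available when the whole infinite lattice is observed; see Stein (1999), Künsch, Agrell and Hamprecht (2005), and Zaytsev, Romanenkova and Ermilov (2018). In that setting it is classical that the cardinal series has average error $2T(\pi m)$. For monotone densities the kriging error lies between $T(\pi m)$ and $2T(\pi m)$; see Brown (1978) and Künsch et al. (2005) for these aliasing calculations.

In a cube there are no data beyond the faces, and highly accurate formulas on equispaced nodes are unstable (Platte, Trefethen and Kuijlaars, 2011). Huang and Zhang (2026) determine sharp rates for one-sided recovery of band-limited functions. Our purpose is to find when the value $2T(\pi m)$ can be attained in the cube, and to attain it with a single predictor.

Choose integers $r=r_m$ such that

$$2r\sim\log m,\qquad r^8e^{2r}=o(m), \tag{1}$$

for instance the integer part of $\frac12(\log m-9\log\log m)$. Put $N=r^4$, and take $m$ so large that $r\ge2$ and $2N\le m$. Given values $g(0),\dots,g(m)$, define $Pg$ on the cell $[k,k+1)$ as follows.

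- If $N-1\le k\le m-N$, then $Pg$ is the Lagrange polynomial through the nodes $k-N+1,\dots,k+N$.
- Otherwise $Pg$ is the natural interpolating spline of degree $2r-1$ through the $2N$ nodes at the nearer end of $[0,m]$.

The predictor applies $P$ in each coordinate:

$$\hat X_m(\mathbf t)=\big(P^{\otimes d}X(\cdot/m)\big)(m\mathbf t).$$

It is linear and does not involve $F$. Each predicted value uses $O((\log m)^{4d})$ neighbouring observations.

Our regularity condition is that $T$ is positive and that, for some $\kappa\in(0,1)$,

$$\limsup_{\rho\to\infty}\ \sup_{0<u\le1}\ u^{\kappa\log\rho}\,\frac{T(u\rho)}{T(\rho)}\le1 . \tag{H}$$

By Potter's bounds (Bingham, Goldie and Teugels, 1987), every regularly varying $T$ satisfies (H). So does every density with $\phi\asymp(1+|\omega|)^{-\alpha}$, $\alpha>d$. Indeed, in that case $T(u\rho)/T(\rho)$ is at most $Cu^{d-\alpha}$ for all $u\le 1$, and at most $1+C(1-u)$ for $\frac12\le u\le1$. Theorem 3 gives examples that are infinitely differentiable.

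**Theorem 1.** Let $\delta=r^{-3/2}$.

(i) There is a sequence $\varepsilon_m\to0$ such that, for every spectral measure $F$,

$$\mathrm{IMSE}(\hat X_m)\le(2+\varepsilon_m)\,T\big((1-\delta)\pi m\big)+\varepsilon_m\int_{|\omega|_\infty\le\pi m}\Big(\frac{|\omega|_\infty}{\pi m}\Big)^{2r}F(d\omega).$$

In particular, $\mathrm{IMSE}(\hat X_m)=o(m^{-s})$ for every $s>0$ such that $\int|\omega|^sF(d\omega)<\infty$.

(ii) Under (H), $\ \mathrm{IMSE}(\hat X_m)\le(2+o(1))\,T(\pi m)$.

(iii) If (H) holds and $F$ has a density lying between two positive multiples of a monotone function, then as $m\to\infty$

$$\frac{\mathrm{IMSE}(\hat X_m)}{T(\pi m)}\longrightarrow2 .$$

Benhenni's assumption implies $\int|\omega|^{4q}\phi<\infty$. Under it, part (i) gives the error $o(m^{-4q})$ without knowledge of $q$. His predictors therefore have asymptotic efficiency zero relative to $\hat X_m$, and hence relative to kriging. The optimality of linear interpolation found by Su and Cambanis (1993) concerns rougher processes, which do not satisfy that assumption.

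**Example.** For $\phi(\omega)=a_0(1+|\omega|^2)^{-\alpha/2}$ with any real $\alpha>d$,

$$\mathrm{IMSE}(\hat X_m)\sim2a_0(\pi m)^{d-\alpha}\int_{|\theta|_\infty>1}|\theta|^{-\alpha}d\theta .$$

Benhenni's example is $d=2$, $\alpha=8$, for which his theorems give the order $m^{-4}$. Here the error is asymptotic to $\big(\frac{5\pi}{24}+\frac{11}{18}\big)a_0(\pi m)^{-6}$.

The next theorem shows that the factor 2 is exactly the cost of not knowing a monotone spectral density.

**Theorem 2.** (i) If $\phi$ is monotone and (H) holds, then

$$\limsup_{m\to\infty}\frac{\mathrm{IMSE}(\hat X_m)}{\mathrm{IMSE}^*_m}\le2 .$$

(ii) Let $\alpha>d$ and $\varepsilon>0$, and let $(\tilde X_m)$ be any sequence of predictors, linear or not. There is a Gaussian process with a monotone density $\phi\asymp(1+|\omega|)^{-\alpha}$ for which

$$\limsup_{m\to\infty}\frac{\mathrm{IMSE}(\tilde X_m)}{T(\pi m)}\ \ge\ \limsup_{m\to\infty}\frac{\mathrm{IMSE}(\tilde X_m)}{\mathrm{IMSE}^*_m}\ \ge\ 2-\varepsilon .$$

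Thus neither knowing the smoothness nor estimating the covariance from the data improves the guarantee over this class. Smaller factors remain possible on narrower classes.

The restriction $\kappa<1$ in (H) comes from the boundary of the cube, and no linear predictor can remove it.

**Theorem 3.** Let $\phi(\omega)=\psi(|\omega|)$, where $\psi$ is positive, nonincreasing, and continuously differentiable for large $\rho$. Put $\alpha(\rho)=-\rho\psi'(\rho)/\psi(\rho)$.

(i) If $\limsup_{\rho\to\infty}\alpha(\rho)/\log\rho<1$, then (H) holds. Hence $\mathrm{IMSE}(\hat X_m)\sim2T(\pi m)$.

(ii) If $\liminf_{\rho\to\infty}\alpha(\rho)/\log\rho>\kappa>1$, then for all large $m$

$$\mathrm{IMSE}^*_m\ge m^{\kappa-1}\,T(\pi m).$$

(iii) If $\alpha(\rho)/\log\rho\to\kappa\in(1,\infty)$ and $(d-1)(\kappa-1)\le\frac\kappa2\log d$, then

$$\mathrm{IMSE}^*_m=m^{\kappa-1+o(1)}\,T(\pi m).$$

**Example.** For $\phi(\omega)=\exp\{-\frac\kappa2\log^2(1+|\omega|)\}$ the transition occurs at $\kappa=1$ in every dimension. For $\kappa<1$, the predictor $\hat X_m$ is asymptotically within a factor 2 of kriging on the infinite lattice. For $\kappa>1$, the infinite lattice formula underestimates the kriging error in the cube by a power of $m$. For the densities $\exp(-|\omega|^\beta)$, $\beta>0$, it does so by more than any power.

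We do not settle the critical case $\kappa=1$, nor the exact exponent for large $\kappa$ when $d\ge2$. All statements are asymptotic, and the choice (1) is not tuned for moderate $m$.

## 2 Proofs

Throughout, $e_\theta(x)=e^{i\theta'x}$, and $C,c$ are positive constants that do not depend on $m$ or $r$.

### Proof of Theorem 1

The first lemma treats the interior cells. It quantifies the familiar flatness of the frequency response of central Lagrange interpolation (Laakso et al., 1996).

**Lemma 1.** Let $L$ denote Lagrange interpolation at $-N+1,\dots,N$. For $|\theta|\le\pi$ put $\theta^*=\theta-2\pi\operatorname{sgn}\theta$. There is $\beta=\beta_N(\theta)$ with $0\le2\beta\le\sin^{2N}(\theta/2)$ such that, uniformly in $|\theta|\le\pi$ and $0\le x\le1$,

$$|e_\theta(x)-Le_\theta(x)|\le C\beta,\qquad Le_\theta(x)=(1-\beta)e_\theta(x)+\beta e_{\theta^*}(x)+o(1)\quad(N\to\infty).$$

*Proof.* By conjugation we may take $\theta\ge0$. Let $w(x)=\prod_{j=-N+1}^N(x-j)$. The Lagrange weights are $w(x)/\{(x-j)w'(j)\}$, where $w'(j)=(-1)^{N-j}(j+N-1)!\,(N-j)!$.

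Put $H(\theta)=e^{-i\theta x}Le_\theta(x)$, so that $H(0)=1$. Differentiating in $\theta$ and using the binomial theorem gives

$$H'(\theta)=-\frac{2^{2N-1}|w(x)|}{(2N-1)!}\,e^{i(1/2-x)\theta}\sin^{2N-1}(\theta/2).$$

We have $|w(x)|=\pi^{-1}\sin(\pi x)\,\Gamma(N+x)\Gamma(N+1-x)$ and

$$I:=\int_0^\pi\sin^{2N-1}(y/2)\,dy=\frac{2^{2N-1}\Gamma(N)^2}{(2N-1)!}=\frac{\sqrt\pi\,\Gamma(N)}{\Gamma(N+\frac12)}.$$

Let $\mu$ be the probability measure $I^{-1}\sin^{2N-1}(y/2)\,dy$ on $[0,\pi]$. Then

$$1-H(\theta)=\frac{\Gamma(N+x)\Gamma(N+1-x)}{\Gamma(N+\frac12)^2}\,\sin(\pi x)\int_0^\theta e^{i(1/2-x)y}\mu(dy).$$

The ratio of gamma functions tends to 1 uniformly in $x$. Setting $2\beta=\mu[0,\theta]$ gives the first estimate. Since $\mu$ converges weakly to the unit mass at $\pi$, we also have, uniformly,

$$1-H(\theta)=2\beta\sin(\pi x)e^{i(1/2-x)\pi}+o(1)=\beta(1-e^{-2\pi ix})+o(1).$$

This is the second estimate. Finally, with $s=\sin(\theta/2)$, the substitution $\sin(y/2)=sz$ gives

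$$\mu[0,\theta]=\frac{2s^{2N}}I\int_0^1\frac{z^{2N-1}dz}{\sqrt{1-s^2z^2}}\le s^{2N}.\qquad\square$$

The second lemma treats the boundary cells. We use three standard facts about natural splines of degree $2r-1$ with $n>r$ knots (de Boor, 2001).

- The natural interpolant $Sg$ exists and is unique.
- On any interval containing the knots, $\|g^{(r)}\|_2^2=\|(Sg)^{(r)}\|_2^2+\|(g-Sg)^{(r)}\|_2^2$.
- The $r$-th derivative of a natural spline is a combination of $n-r$ B-splines, so it has at most $n-r-1$ sign changes.

**Lemma 2.** Let $r\ge2$ and $N=r^4$. If $g$ belongs to the Sobolev space $H^r(0,N)$ and vanishes at $1,\dots,N$, then

$$|g(x)|\le C\,(e/\pi)^r\,\|g^{(r)}\|_{L^2(0,N)},\qquad0\le x\le1 .$$

*Proof.* We may take $g$ real. We first treat $x=0$ by a finite version of the Szegő–Kolmogorov prediction argument.

Let $\sigma(\theta)=\sin(\theta/2)/(\theta/2)$ on $[-\pi,\pi]$. As a function on the circle, $\log\sigma$ is Lipschitz, and its mean is $\log(e/\pi)$. Hence there is an outer function $v(z)=\sum v_kz^k$ in the unit disc with

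$$|v(e^{i\theta})|\,\sigma(\theta)=e/\pi,\qquad v(0)=1 .$$

The Taylor coefficients $h_k$ of $\log v$ satisfy $\sum k^2|h_k|^2<\infty$. So $v$ is bounded, and $v'=v(\log v)'$ gives $\sum k^2|v_k|^2<\infty$. By the Cauchy–Schwarz inequality, the Taylor polynomial $p$ of $v$ of degree $r^2$ satisfies $|p-v|\le C/r$ on the circle. Thus $V=p^r=\sum_{j\le r^3}V_jz^j$ satisfies

$$V_0=1,\qquad|V(e^{i\theta})|\,\sigma(\theta)^r\le C(e/\pi)^r .$$

Let $M$ be the $r$-fold convolution of $1_{[0,1]}$. The forward differences of $g$ are $\Delta^rg(j)=\int M(y-j)g^{(r)}(y)\,dy$. Since $r^3+r\le N$, they vanish for $1\le j\le r^3$, while $\Delta^rg(0)=(-1)^rg(0)$. Therefore

$$|g(0)|\le\Big\|\sum_jV_jM(\cdot-j)\Big\|_2\,\|g^{(r)}\|_{L^2(0,N)} .$$

By Plancherel's theorem, the square of the first factor is

$$\frac1{2\pi}\int_{-\pi}^\pi|V(e^{i\theta})|^2\sigma(\theta)^{2r}\sum_{k\in\mathbb Z}\Big|\frac\theta{\theta+2\pi k}\Big|^{2r}d\theta\le C(e/\pi)^{2r},$$

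because the sum is at most 4. This proves the case $x=0$.

Now let $0<x<1$. Let $S$ be the natural spline with knots $x,1,\dots,N$ and values $1,0,\dots,0$, continued to the left of $x$ as a polynomial of degree less than $r$. We claim that $S(0)\ge1$.

Suppose not. Change the value at each $j=1,\dots,N$ to $(-1)^j\epsilon$. For small $\epsilon>0$, the new spline $\tilde S$ still has $\tilde S(0)<1$. Its increments over the $N+1$ intervals $[0,x],[x,1],\dots,[N-1,N]$ then alternate strictly in sign. By repeated use of the mean value theorem, $\tilde S^{(r)}$ has at least $N-r+1$ sign changes. With $N+1$ knots it has at most $N-r$, a contradiction.

The case $x=0$, applied to $S$, now gives $1\le C(e/\pi)^r\|S^{(r)}\|_2$. Since $g(x)S$ is the natural interpolant of $g$ at these knots, $|g(x)|\,\|S^{(r)}\|_2\le\|g^{(r)}\|_2$. The lemma follows. $\square$

From now on, $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure on $[0,m]$ or $[0,m]^d$. For fixed $\theta$, the functions $e_{\theta+2\pi\nu}$, $\nu\in\mathbb Z^d$, are orthonormal. The spectral representation of $X$ gives

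$$\mathrm{IMSE}(\hat X_m)=\int R_m(\omega/m)\,F(d\omega),\qquad R_m(\theta)=\|e_\theta-P^{\otimes d}e_\theta\|^2 . \tag{2}$$

**Lemma 3.** Under (1) there is $\varepsilon_m\to0$ such that:

(a) $R_m(\theta)\le\varepsilon_m(|\theta|_\infty/\pi)^{2r}$ if $|\theta|_\infty\le(1-\delta)\pi$;

(b) $R_m(\theta)\le2+\varepsilon_m$ for all $\theta$;

(c) $R_m(\theta)\ge2-\varepsilon_m$ if $|\theta|_\infty>\pi$ and every $\theta_l/\pi$ is at distance at least $\delta$ from the odd integers.

*Proof.* We start in dimension one. Let $|\theta|\le\pi$, $u=|\theta|/\pi$ and $v=1-u$. Since $\sin(\pi u/2)=\cos(\pi v/2)\le1-v^2=u(1+v)$,

$$\sin^{2N}(\theta/2)\le u^r(1+v)^r(1-v^2)^{2N-r}\le u^re^{rv-Nv^2}. \tag{3}$$

The last exponential is at most 2, and it tends to 0 uniformly for $v\ge\delta$. With Lemma 1, this bounds the error on the interior cells.

Consider a boundary cell $[k,k+1)$ with $k\le N-2$; the other end is symmetric. There the error is $g=e_\theta-Se_\theta$, where $S$ is natural interpolation at $0,\dots,2N-1$. The function $g$ vanishes at $k+1,\dots,k+N$, and $\|g^{(r)}\|_{L^2(0,2N-1)}\le\sqrt{2N}\,|\theta|^r$. Lemma 2 gives $|g|\le C\sqrt N\,e^ru^r$ on the cell. There are fewer than $2N$ boundary cells, so

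$$\|e_\theta-Pe_\theta\|\le Cu^r\big(e^{rv-Nv^2}+\eta\big),\qquad\eta=r^4e^r/\sqrt m . \tag{4}$$

Inequality (4) holds for any $r\ge2$ with $2N\le m$. Under (1) we have $\eta\to0$. The boundary cells are then negligible, and Lemma 1 also gives

$$\sup_{|\theta|\le\pi}\|Pe_\theta-(1-\beta)e_\theta-\beta e_{\theta^*}\|\longrightarrow0 . \tag{5}$$

In dimension $d$ we have $P^{\otimes d}e_\theta=\bigotimes_lPe_{\theta_l}$. Part (a) follows from (4) by replacing the factors one at a time.

For general $\theta$, let $\bar\theta\in[-\pi,\pi]^d$ be congruent to $\theta$ modulo $2\pi$, with $\bar\theta=\theta$ when $|\theta|_\infty\le\pi$. The functions $e_\theta$ and $e_{\bar\theta}$ agree on the grid. By (5), $P^{\otimes d}e_\theta$ is therefore uniformly within $o(1)$ of a convex combination $\sum_\nu p_\nu e_{\theta+2\pi\nu}$. Hence

$$R_m(\theta)=1-2p_0+\sum_\nu p_\nu^2+o(1)\le2+o(1),$$

which is (b). In case (c), inequality (4) shows that $P^{\otimes d}e_\theta$ is within $o(1)$ of $e_{\bar\theta}$, and $e_{\bar\theta}$ is orthogonal to $e_\theta$. $\square$

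The inequality in part (i) of the theorem follows from (2) and Lemma 3(a),(b). If $\int|\omega|^sF(d\omega)<\infty$, then $T(\rho)=o(\rho^{-s})$, and the integral in (i) is $O(m^{-s})$ once $2r\ge s$. This completes (i).

Assume (H), and put $\rho=\pi m$ and $b=\kappa\log\rho$. Since $\delta\log m\to0$, condition (H) gives

$$T((1\pm\delta)\rho)\sim T(\rho). \tag{6}$$

Since $b/(2r)\to\kappa<1$, it also gives

$$\int_{|\omega|_\infty\le\rho}\Big(\frac{|\omega|_\infty}\rho\Big)^{2r}F(d\omega)\le\int_0^12r\,u^{2r-1}T(u\rho)\,du\le(1+o(1))\frac{2r}{2r-b}\,T(\rho)=O(T(\rho)).$$

Part (ii) now follows from (i).

For (iii), by Lemma 3(c) it suffices to show that each set

$$B_l=\{\omega:|\omega|_\infty>\rho,\ \ \big|\,|\omega_l|/\rho-j\big|<\delta\text{ for some odd }j\ge1\}$$

has mass $o(T(\rho))$. The part of $B_l$ with $|\omega|_\infty\le(1+\delta)\rho$ is negligible by (6).

On the remaining part we may replace $\phi$ by the comparable monotone function. Fix the coordinates other than $\omega_l$, and let $g(s)$ be the value of that function at $|\omega_l|=s\rho$. For $j\ge3$,

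$$\int_{j-\delta}^{j+\delta}g\le2\delta\int_{j-\delta-1}^{j-\delta}g,$$

and the intervals on the right are disjoint subsets of $(1,\infty)$. The case $j=1$ arises only when another coordinate exceeds $\rho$ in modulus, and then we use $\int_{1-\delta}^{1+\delta}g\le4\delta\int_0^{1/2}g$. In both cases the right side involves only frequencies with $|\omega|_\infty>\rho$. Integrating over the other coordinates bounds the remaining mass by $C\delta T(\rho)$. This proves (iii). $\blacksquare$

### Proof of Theorem 2

(i) We recall the infinite lattice bound, as in Künsch et al. (2005). For $\theta\in Q=[-\pi,\pi]^d$ put $\phi_\nu(\theta)=m^d\phi(m(\theta+2\pi\nu))$ and $G=\sum_\nu\phi_\nu$. The transfer function of a linear predictor is $2\pi$-periodic in each $\theta_l$. Minimizing over its value at each $\theta$ shows that the mean squared error at $\mathbf t=x/m$ is at least

$$\int_Q\Big(G-G^{-1}\Big|\sum_\nu\phi_\nu e^{2\pi i\nu'x}\Big|^2\Big)d\theta,$$

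where the integrand is 0 if $G=0$. For monotone $\phi$ we have $\phi_\nu\le\phi_0$. Averaging over $x\in[0,m]^d$ therefore gives

$$\mathrm{IMSE}_m^*\ge\int_Q\Big(G-G^{-1}\sum_\nu\phi_\nu^2\Big)d\theta\ge\int_Q(G-\phi_0)\,d\theta=T(\pi m). \tag{7}$$

Together with Theorem 1(ii), this proves (i). It also gives the first inequality in (ii).

(ii) We use two spectra that produce the same observations but require different predictions. Let $s=\alpha-d$, and let $U_\rho$ be the uniform probability density on $[-\pi\rho,\pi\rho]^d$. Integers $K,L\ge2$ and a number $A\ge1$ will be chosen below. Put $m_j=j!$ and $a_j=Am_j^{-s}$. For $\xi\in\{0,1\}^{\mathbb N}$ define

$$\phi_\xi(\omega)=(1+|\omega|)^{-\alpha}+\sum_{j\ge1}a_j\,U_{K^{\xi_j}m_j}(\omega).$$

This density is monotone. It is comparable to $(1+|\omega|)^{-\alpha}$, since the $j$-th term is at most $Am_j^{-\alpha}$ and vanishes for $|\omega|_\infty>\pi Km_j$.

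Fix $j$ and all $\xi_i$ with $i\ne j$, and write $m=m_j$, $a=a_j$. For $\xi_j=b\in\{0,1\}$, the Gaussian process with density $\phi_\xi$ is an independent sum $Y+Z_b$, where $Z_b$ has density $aU_{K^bm}$. On the grid, both $Z_0$ and $Z_1$ consist of independent normal variables of variance $a$. The observations thus have the same law for $b=0$ and $b=1$. A subscript $b$ on an error will indicate the case.

Below, $C$ depends only on $\alpha$ and $d$. All estimates hold for $j\ge j_0(A,K,L)$, uniformly in $\xi$.

Fix an integer $p>s$. The spectral density $\phi_Y$ of $Y$ satisfies

$$\int\min(1,|\omega|_\infty/m)^{2p}\phi_Y(\omega)\,d\omega\le Cm^{-s}=Ca/A . \tag{8}$$

Indeed, the term $(1+|\omega|)^{-\alpha}$ contributes at most $Cm^{-s}$. The terms with $i<j$ contribute at most $A(\pi K)^{2p}m^{-s}\sum_{i<j}(m_i/m)^{2p-s}=o(m^{-s})$. Those with $i>j$ contribute at most $\sum_{i>j}a_i=o(m^{-s})$.

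Lemma 3 gives $R_m(\theta)\le3\min(1,|\theta|_\infty)^{2p}$ for large $m$. It also gives $\int R_mU_1\to0$ and $\int R_mU_K\to2-2K^{-d}$. By (2) and (8),

$$\mathrm{IMSE}_0(\hat X_m)\le Ca/A,\qquad\mathrm{IMSE}_1(\hat X_m)\ge(2-3K^{-d})\,a . \tag{9}$$

We next bound the kriging error for $b=1$ by using a predictor that averages out $Z_1$. For $x\in[0,m]$, take $pL$ consecutive nodes whose range contains $x$. Split them into $L$ arithmetic progressions of step $L$, and average the values at $x$ of the $L$ Lagrange polynomials of degree $p-1$.

The resulting weights are at most $C/L$ in modulus, and they reproduce polynomials of degree less than $p$. For the tensor product of this rule, the squared weights sum to at most $CL^{-d}$. By Taylor's formula, its error on $e_\theta$ is at most $C_L\min(1,|\theta|_\infty)^p$. Applying the rule to $Z_1$ and $Y$, and using (8), we get

$$\mathrm{IMSE}^*_{m,1}\le a\big\{(1+CL^{-d/2})^2+C_L/A\big\}, \tag{10}$$

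where $C_L$ does not depend on $A$.

Suppose that $\mathrm{IMSE}_0(\tilde X_m)\le2\,\mathrm{IMSE}^*_{m,0}$. By (9) and the triangle inequality,

$$\int E(\tilde X_m-\hat X_m)^2d\mathbf t\le Ca/A .$$

The left side depends only on the law of the observations, so the bound also holds for $b=1$. Using (9) again,

$$\mathrm{IMSE}_1(\tilde X_m)^{1/2}\ge\sqrt a\,\big\{(2-3K^{-d})^{1/2}-CA^{-1/2}\big\}.$$

Choose $K$ and $L$ large, and then $A$ large. Comparison with (10) gives $\mathrm{IMSE}_1(\tilde X_m)\ge(2-\varepsilon)\,\mathrm{IMSE}^*_{m,1}$.

Hence, for each $j\ge j_0$ and any values of the other coordinates, at least one value of $\xi_j$ makes the ratio of errors at $m_j$ at least $2-\varepsilon$. This ratio is a Borel function of $\xi$, because the covariance depends continuously on $\xi$ and the observations have a Gaussian density.

Let the $\xi_j$ be independent fair coin tosses. For each $j\ge j_0$, the ratio at $m_j$ is at least $2-\varepsilon$ with probability at least $\frac12$. By the reverse Fatou lemma, this occurs for infinitely many $j$ with probability at least $\frac12$. Any $\xi$ in that event proves (ii). $\blacksquare$

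### Proof of Theorem 3

(i) Suppose that $\alpha(\rho)\le\kappa_0\log\rho$ for large $\rho$, with $0<\kappa_0<\kappa_1<\kappa<1$. We have

$$\tau(\rho):=-T'(\rho)=2d\rho^{d-1}\int_{[-1,1]^{d-1}}\psi\big(\rho\,|(1,y)|\big)\,dy .$$

For $1\le\lambda\le2$ this gives $\tau(\lambda\rho)\ge\lambda^{-b}\tau(\rho)$, where $b=\kappa_0\log(2\sqrt d\,\rho)$. Thus

$$T(\rho)\ge\rho\tau(\rho)\int_1^2\lambda^{-b}d\lambda\sim\rho\tau(\rho)/b .$$

It follows that $-\rho T'(\rho)/T(\rho)\le\kappa_1\log\rho$ for all $\rho$ beyond some $\rho_0>1$.

For $u\rho\ge\rho_0$, integration yields $T(u\rho)\le u^{-\kappa_1\log\rho}T(\rho)$. For $u\rho<\rho_0$ and $\rho$ large,

$$T(u\rho)\le CT(\rho_0)\le Cu^{-\kappa_1\log\rho}T(\rho)\le u^{-\kappa\log\rho}T(\rho).$$

So (H) holds, and Theorem 1(iii) applies.

(ii) The next lemma bounds the error of interpolation in the first cell from below, in terms of the Szegő–Kolmogorov one-step prediction error. A related integral along the cut of $z^x$ is used by Huang and Zhang (2026) for band-limited functions.

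**Lemma 4.** Let $w$ be an even measurable function on $[-\pi,\pi]$, bounded above and away from zero. Put

$$\gamma=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log w\Big),\qquad\Lambda=1+\frac1{2\pi}\int_{-\pi}^\pi|\log(w/\gamma)| .$$

There is an absolute constant $c>0$ such that, for $\frac14\le x\le\frac34$ and every polynomial $p$,

$$\int_{-\pi}^\pi|e^{ix\theta}-p(e^{i\theta})|^2w(\theta)\,d\theta\ge c\,\gamma\Lambda^{-4}.$$

*Proof.* Let $D$ be the bounded outer function with $|D(e^{i\theta})|^2=w(\theta)$ and $D(0)=\sqrt\gamma$. Since $w$ is even, $D$ is positive on $(-1,1)$.

The Fourier coefficient of index $-1$ of $(e^{ix\theta}-p(e^{i\theta}))D(e^{i\theta})$ does not depend on $p$. By Cauchy's theorem in the disc slit along $[-1,0]$, it equals

$$\frac1{2\pi i}\int_{|z|=1}z^xD(z)\,dz=-\frac{\sin\pi x}\pi\int_0^1s^xD(-s)\,ds .$$

For $0\le s\le\frac12$, the Poisson kernel at $-s$ differs from 1 by at most $4s$. The Poisson formula for $\log|D|$ then gives $D(-s)\ge\sqrt\gamma\,e^{-2s\Lambda}$. Integrating over $0\le s\le1/(2\Lambda)$ shows that the coefficient has modulus at least $c\sqrt\gamma\,\Lambda^{-2}$. Bessel's inequality completes the proof. $\square$

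Choose $\kappa_1,\kappa_2$ with $\kappa<\kappa_2<\kappa_1<\liminf\alpha(\rho)/\log\rho$. Then choose $h\in(0,1)$ so small that

$$\frac{\kappa_1}\pi\int_h^\pi\log(\pi/s)\,ds\ge\kappa_2 .$$

This is possible because $\pi^{-1}\int_0^\pi\log(\pi/s)\,ds=1$. Put

$$w(\theta_1)=\max\Big(1,\frac\pi{|\theta_1|+h}\Big)^{\kappa_1\log m}.$$

For this weight, $\gamma\ge m^{\kappa_2}$ and $\Lambda=O(\log m)$.

Write $\theta=(\theta_1,y)$ with $y\in\mathbb R^{d-1}$; integrals over $y$ are omitted when $d=1$. For large $m$ we have $\alpha(\rho)\ge\kappa_1\log m$ whenever $\rho\ge hm$. Together with the monotonicity of $\psi$, this gives

$$\psi(m|\theta|)\ge w(\theta_1)\,\psi\big(m|(\pi,y)|\big),\qquad|\theta_1|\le\pi,\quad|y|\le h .$$

Consider a point $\mathbf t$ with $\frac14\le mt_1\le\frac34$. All sample points have nonnegative first coordinate. So, for fixed $y$, the transfer function of a linear predictor is a polynomial in $e^{i\theta_1}$. We apply Lemma 4 for each $y$, and then integrate over this slab of points $\mathbf t$, whose volume is $1/(2m)$. The result is

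$$\mathrm{IMSE}_m^*\ge c\,\frac{m^{\kappa_2-1}}{(\log m)^4}\;m^d\int_{|y|\le h}\psi\big(m|(\pi,y)|\big)\,dy . \tag{11}$$

On the other hand, $\alpha(\rho)\ge d+1$ for large $\rho$, so

$$T(\pi m)=2d\pi m^d\int_1^\infty\lambda^{d-1}\int_{|y|_\infty\le\pi}\psi\big(\lambda m|(\pi,y)|\big)\,dy\,d\lambda\le Cm^d\int_{|y|_\infty\le\pi}\psi\big(m|(\pi,y)|\big)\,dy .$$

Shrinking $y$ by the factor $h/(\pi\sqrt d)$ can only increase the last integrand. The last integral is therefore at most a constant times the integral in (11). Since $\kappa_2>\kappa$, part (ii) follows.

(iii) The lower bound follows from (ii). For the upper bound, fix $\kappa_1>\kappa$ and use the predictor $\hat X_m$ with $r=\lceil\frac12\kappa_1\log m\rceil$ in place of (1). Then (4) holds with $\eta^2=m^{\kappa_1-1+o(1)}$.

Expand the tensor product of the factors $e_{\bar\theta_l}+(Pe_{\bar\theta_l}-e_{\bar\theta_l})$. For any set $J$ of $j$ coordinates, the product $\prod_{l\in J}|\bar\theta_l|/\pi$ is at most the geometric mean of its factors, and hence at most $\min\{1,|\theta|/(\pi\sqrt j)\}$. Thus

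$$R_m(\theta)\le C\,1_{\{|\theta|_\infty>\pi\}}+C\sum_{j=1}^d\eta^{2j}\min\Big(1,\frac{|\theta|}{\pi\sqrt j}\Big)^{2r}.$$

Let $\rho_j=\pi m\sqrt j$. For some fixed $\rho_0$ and all large $m$, the function $s^{2r}\psi(s)$ is nondecreasing on $[\rho_0,\rho_j]$, and $\alpha(s)\ge d+1$ for $s\ge\rho_j$. Hence

$$\int\min(1,|\omega|/\rho_j)^{2r}\phi(\omega)\,d\omega\le C\rho_j^d\psi(\rho_j)=m^{d-\frac\kappa2\log j+o(1)}\,\psi(\pi m).$$

Also $T(\pi m)\ge m^{d-o(1)}\psi(\pi m)$. To see this, integrate over the box $\pi m<\omega_1<\pi m+m/\log m$, $|\omega_l|<m/\log m$ for $l\ge2$, on which $\phi\ge c\,\psi(\pi m)$.

Inserting these estimates in (2), and then letting $\kappa_1$ decrease to $\kappa$, we obtain

$$\limsup_{m\to\infty}\frac{\log\{\mathrm{IMSE}_m^*/T(\pi m)\}}{\log m}\le\max_{1\le j\le d}\Big\{j(\kappa-1)-\frac\kappa2\log j\Big\}.$$

The expression in braces is convex in $j$, so its maximum is attained at $j=1$ or $j=d$. Under the assumption of (iii), the maximum equals $\kappa-1$. $\blacksquare$
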